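# A Direct Proof that the Maximum Box Problem is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum box problem asks for an axis-parallel box containing as many given positive points as possible and none of the given negative points. Eckstein, Hammer, Liu, Nediak and Simeone showed that it is polynomial in each fixed dimension, and NP-complete when the dimension is part of the input. We prove the hardness in a few lines directly from Cook's theorem, taking literals as positive points and clauses as negative points. The argument needs no intermediate graph problem and no normal form for boxes, and it produces disjoint sets of 0-1 data. With rational data, it also covers two variants in which a box may contain some negative points.

## 1 Introduction

A *box* is a product of closed intervals. In the logical analysis of data [3], a box that contains many positive observations and no negative ones serves as a classification rule. Eckstein, Hammer, Liu, Nediak and Simeone [4] posed the problem of finding the best such box and determined its complexity.

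Their hardness proof has two stages. The first is Karp's reduction of satisfiability to the clique problem [9], which they use as a known result. The second passes from cliques to boxes. It restricts attention to boxes spanned by positive points, computes the corners of those spanned by at least two points, and matches these boxes with cliques. Giannopoulos, Knauer, Wahlström and Werner [6] also start from cliques, and use a longer construction to obtain W[1]-hardness with respect to the dimension.

In this note, one reduction replaces both stages, and its verification is shorter than that of the second stage alone. The formula itself serves as the data set, and an assignment is read off an arbitrary box by listing the positive points that it leaves out. The only geometric fact needed is that a box is closed under componentwise maxima.

The proof in [4] is already short, and our contribution is a further economy made from known ingredients. The use of unit vectors as positive points and characteristic vectors as negative points comes from [4]. Forcing a truth assignment by complementary pairs and a budget is the folklore reduction of satisfiability to hitting set; compare the treatment of vertex cover in [5]. Kearns and Li [10] connected set covering with fitting a conjunction to data, and Bshouty and Burroughs [1] studied such fitting problems with one-sided error. Related encodings of forbidden sets by single points appear in [6], in the work of Gottlieb, Kaufman, Kontorovich and Nivasch on half-spaces [7], and in that of Herrera and Pérez-Lantero on covering by two boxes [8]. We have not found the direct proof below in the literature.

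Section 2 fixes the terminology and states Cook's theorem, the only result that we assume. Section 3 contains the proof. Section 4 extends it to the relaxed notions of homogeneity introduced in [4].

## 2 Definitions and terminology

For $\mathbf l\le\mathbf u$ in $\mathbb R^n$, write $[\mathbf l,\mathbf u]=\{\mathbf x:\mathbf l\le\mathbf x\le\mathbf u\}$, with inequalities taken componentwise. For a nonempty finite set $S\subset\mathbb R^n$, let $\min S$ and $\max S$ be its componentwise minimum and maximum. Each coordinate of these two vectors is attained by a point of $S$. Hence

$$\text{a box containing } S \text{ also contains } \min S \text{ and } \max S. \tag{1}$$

The data consist of finite sets $X^+,X^-\subset\mathbb Q^n$ of *positive* and *negative* points. A box is *homogeneous* if it is disjoint from $X^-$. As usual, NP-completeness refers to the decision form of the problem.

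**Maximum Box Problem:** Given $n$, $X^+$, $X^-$ and a number $k>0$, decide whether some homogeneous box contains at least $k$ positive points.

In the *weighted* problem, the positive points carry nonnegative rational weights, and their total weight in the box must be at least $k$.

A *literal* is a Boolean variable $y$ or its negation $\bar y$, and a *clause* is a nonempty set of literals.

**Satisfiability Problem:** Given a family $F$ of clauses in the variables $y_1,\dots,y_m$, decide whether some truth assignment makes at least one literal of each clause true.

Cook's theorem states that this problem is NP-complete [2] (see also [5, Theorem 2.1]). We may assume that every clause has at least two literals, since a clause $\{\lambda\}$ can be replaced by $\{\lambda,z\}$ and $\{\lambda,\bar z\}$ with a new variable $z$. In Section 3, this assumption serves only to keep $X^+$ and $X^-$ disjoint.

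## 3 Complexity analysis

We begin with the routine upper bounds. They are included for completeness and play no part in the hardness proof. The enumeration is that of [4].

**Proposition 1.** *The maximum box problem, weighted or not, belongs to NP. For each fixed $n$ it is solvable in polynomial time.*

*Proof.* Let $B$ be a homogeneous box with $S=B\cap X^+\ne\emptyset$. By (1), the box $[\min S,\max S]$ lies in $B$, so it is homogeneous and has the same positive points. Its $2n$ bounds are coordinates of positive points. They form a certificate that can be checked in polynomial time, and there are at most $|X^+|^{2n}$ such certificates to try. □

We now come to the main result.

**Proposition 2.** *When $n$ is part of the input, the maximum box problem is NP-complete, even for disjoint sets $X^+,X^-\subseteq\{0,1\}^n$.*

*Proof.* Given a family $F$ of clauses, add to it the $m$ clauses $\{y_i,\bar y_i\}$, which every assignment satisfies. Use one coordinate for each of the $2m$ literals. Let $\mathbf e_\lambda$ be the unit vector of the literal $\lambda$, and let $\chi(C)$ be the characteristic vector of the clause $C$. In polynomial time, form

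$$X^+=\{\mathbf e_\lambda:\lambda\text{ a literal}\},\qquad X^-=\{\chi(C):C\in F\},\qquad k=m.$$

Given a satisfying assignment, put $u_\lambda=0$ for true literals and $u_\lambda=1$ for false ones. The box $[\mathbf 0,\mathbf u]$ contains the $m$ unit vectors of the false literals. It contains no $\chi(C)$, because $C$ has a true literal.

Conversely, let $B$ be a homogeneous box with at least $m$ positive points, and let $T=\{\lambda:\mathbf e_\lambda\notin B\}$, so that $|T|\le m$. The set $T$ meets every clause $C$, for otherwise $B$ would contain $\max\{\mathbf e_\lambda:\lambda\in C\}=\chi(C)$, by (1). In particular, $T$ meets the $m$ disjoint pairs $\{y_i,\bar y_i\}$, and so it contains exactly one literal of each. Making the literals of $T$ true therefore satisfies $F$. □

Taking all weights equal to 1 gives the same conclusion for the weighted problem.

The two geometric steps of the proof apply to any family $F$ of nonempty subsets of the coordinates. They show that the sets of unit vectors omitted by homogeneous boxes correspond exactly to the sets meeting every member of $F$. When $F$ consists of the non-adjacent pairs of a graph, these are the complements of cliques, and the correspondence of [4] is recovered as a special case.

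## 4 Generalizations

Two weaker conditions on a box $B$ are proposed in [4]. The box is *$r$-homogeneous* if $|B\cap X^-|\le r$, and *$\alpha$-relatively homogeneous* if $|B\cap X^-|\le\alpha|B\cap X^+|$. Both can be handled by placing several negative points on one ray, so that the data are rational rather than binary.

**Proposition 3.** *Fix an integer $r\ge0$ or a rational $\alpha\ge0$. For rational data, with $n$ part of the input, the maximum box problem remains NP-complete when "homogeneous" is replaced by "$r$-homogeneous" or by "$\alpha$-relatively homogeneous", respectively.*

*Proof.* The shrinking step of Proposition 1 keeps all positive points of a box and adds no negative ones. It thus preserves both conditions, and both problems belong to NP.

For hardness, let $q=r+1$ in the first case and $q=\lfloor 2m\alpha\rfloor+1$ in the second. In the construction of Proposition 2, replace each negative point $\chi(C)$ by the $q$ points $\chi(C)/j$, $j=1,\dots,q$. The box $[\mathbf 0,\mathbf u]$ of a satisfying assignment still contains $m$ positive points and no negative point.

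Conversely, let $B$ satisfy the relaxed condition and contain at least $m$ positive points. Since $|X^+|=2m$, it contains fewer than $q$ negative points. Suppose that $T=\{\lambda:\mathbf e_\lambda\notin B\}$ misses a clause $C$. By (1), $B$ contains the maximum $\chi(C)$ of the vectors $\mathbf e_\lambda$, $\lambda\in C$. It also contains their minimum, which is $\mathbf 0$ because $|C|\ge2$. Then $B$ contains all $q$ points $\chi(C)/j$, a contradiction. Hence $T$ meets every clause, and since $|T|\le m$, it gives a satisfying assignment as before. □
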